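# Convex Conservative Approximations to Value-at-Risk Constrained Programs: How Many Does a Remedy Take?

Claude

*Autonomous unpublished manuscript*

The conditional value-at-risk (CVaR) approximation of a value-at-risk (VaR) constrained program can be improved by solving a sequence of CVaR-like approximations. We ask how many are needed, and whether other convex conservative approximations could do with fewer. We consider all such approximations that depend only on the joint distribution of the loss with a vector of reference losses, and we characterize the losses they can contain. We then count subproblems for schemes that build their reference losses from earlier solutions and CVaR gradients, with expectations evaluated exactly. The programs have affine losses, a risk level below 1/2, smooth convex quantiles, a density bound, and quadratic growth. In the worst case over all dimensions, closing all but a fraction $\varepsilon$ of the gap left by the CVaR approximation takes $\Theta(\varepsilon^{-1/2})$ CVaR-like approximations. With the best approximations in the whole family it takes $\Theta(\varepsilon^{-1/3})$. Both lower bounds hold for normal losses and a linear objective, and both orders are attained by an explicit procedure whose solutions are always feasible.

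*Keywords:* value-at-risk; conditional value-at-risk; CVaR-like approximation; sequential convex approximation; iteration complexity

## 1. Introduction

A limit on value-at-risk (VaR) bounds the probability that a loss exceeds a threshold. Optimizing under such a limit leads to the VaR-constrained, or chance-constrained, program

$$\underset{x\in X}{\text{minimize}}\ \ h(x)\qquad\text{subject to}\quad \mathrm{VaR}_{1-\alpha}(c(x,\xi))\le 0. \tag{1}$$

The constraint says that $\Pr\{c(x,\xi)>0\}\le\alpha$. Throughout, $0<\alpha<1/2$, the set $X\subset\mathbb R^d$ is convex and compact, and $h$ is convex and continuous. The loss $c(x,\xi)$ is affine in $x$, with square-integrable coefficients that depend on a random vector $\xi$.

The usual convex conservative approximation (CCA) of problem (1) replaces VaR by conditional value-at-risk (CVaR); see Rockafellar and Uryasev (2000). It is the best CCA obtainable from a generating function (Nemirovski and Shapiro 2006). CVaR is also, under a continuity condition, the smallest coherent majorant of VaR that depends only on the distribution of the loss (Delbaen 2002). Nevertheless, the CVaR solution $x_0$ can be much worse than the optimal value $h^*$ of problem (1). We measure a feasible point by the share of this gap that it leaves open,

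$$\operatorname{gap}(x)=\frac{h(x)-h^*}{h(x_0)-h^*}.$$

Hong et al. (2014) observed that the CVaR approximation discards the expected positive part of the loss. They restored that term through its tangent at the latest solution, and called the resulting subproblem a *CVaR-like approximation*. It escapes the optimality theorems for CVaR because it uses the joint distribution of the new loss with an earlier one. The same is true of the subproblems of Hong et al. (2011), the linearized differences of CVaRs of Wozabal (2012), and the scaling heuristic of Chen and Jiang (2026). We call such approximations *anchored*.

Existing guarantees for sequential methods of this kind concern feasibility, monotone improvement, and stationarity. Wang et al. (2023) treat the sample average problem, and Wang et al. (2026) bound the iterations needed to reach an approximate critical point of a Wasserstein version. These works analyze particular algorithms. We ask instead what an anchored CCA can contain, and how many of them *any* scheme must solve to achieve $\operatorname{gap}(x)\le\varepsilon$. We know of no earlier answer to either question.

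Our results are the following.

1. A loss belongs to some CCA with a given anchor if and only if an explicit condition on its conditional CVaRs holds (Theorem 1). For normal losses, every anchored CCA charges a first-order margin for risk that the anchor does not explain. The VaR constraint charges only a second-order one.
2. Suppose anchors are built from earlier solutions and CVaR gradients. For each $N$ there is a program with normal losses and $N+3$ variables on which $N$ anchored CCAs leave a gap of at least $(12(N+1))^{-3}$. On a second such program, $N$ CVaR-like approximations leave at least $(24(N+1))^{-2}$ (Theorem 2).
3. Under Assumptions 1–3 below, which these programs satisfy uniformly in $N$, the orders $\varepsilon^{-1/3}$ and $\varepsilon^{-1/2}$ are attained with constants independent of the dimension (Theorem 3). Normality is not required.

Thus the CVaR-like approximation is not the most efficient anchored CCA, and we construct one that is optimal in order.

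Several of our tools come from convex optimization. Carmon et al. (2020) showed that minimizing a convex function at distance $D$, by exact minimizations over balls of radius $\rho$, takes about $(D/\rho)^{2/3}$ steps. Their lower bound uses the chain function of Nemirovski (1994), and so does ours. Our procedure uses the extrapolation pattern of accelerated proximal methods (Güler 1992, Monteiro and Svaiter 2013). In our setting, however, no radius is imposed and the subproblem may have any shape. We have to show that conservatism itself creates a radius, and that a scheme gains nothing by enlarging it at the cost of a wider margin.

Section 2 defines anchored CCAs and describes their conservatism. The lower bounds are in §3 and the matching procedure is in §4. We conclude in §5. Proofs are collected in the appendix.

## 2. Conservatism of Anchored Approximations

We take the probability space to carry, besides $\xi$, independent uniform variables $U_0,U_1,\dots$ that are independent of $\xi$. A *loss* is any square-integrable random variable on this space. We use the standard identities (see Föllmer and Schied 2016)

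$$u\,\mathrm{CVaR}_{1-u}(Z)=\int_0^u\mathrm{VaR}_{1-s}(Z)\,ds=\min_t\{ut+E[Z-t]^+\}=\max_{\Pr(A)=u}E[Z1_A]. \tag{2}$$

Write $Z_x=c(x,\xi)$ and

$$q_u(x)=\mathrm{VaR}_{1-u}(Z_x),\qquad S_u(x)=u\,\mathrm{CVaR}_{1-u}(Z_x),\qquad T_u(x)=\{Z_x>q_u(x)\}.$$

Decisions are compared through their losses, using the seminorm $\|x-y\|^2=E(Z_x-Z_y)^2$ and its inner product $\langle\cdot,\cdot\rangle$. We write $\nabla S_u(y)$ for a fixed choice of gradient, in this inner product, of the affine function $x\mapsto E[Z_x1_{T_u(y)}]$. Lemma 1 in §4 justifies the notation.

The class of programs we study is described by one constant $L\ge2/\alpha$. Let $X^+$ be the set of points within distance $1/L$ of $X$.

**Assumption 1.** For each $u\in[\alpha-1/L,\alpha]$, the following hold on $X^+$: $q_u$ is convex and $L$-Lipschitz, $\frac L2\|\cdot\|^2-q_u$ is convex, and $q_u\le q_\alpha+L(\alpha-u)$.

**Assumption 2.** For each $v\in X^+$, the distribution of $Z_v$ has no atoms, and for all $x,y\in\mathbb R^d$ and all intervals $J$,
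$$E\big[(Z_x-Z_y)^2\,1_{\{Z_v\in J\}}\big]\le L\,|J|\,\|x-y\|^2 .$$

**Assumption 3.** The CVaR solution satisfies $q_\alpha(x_0)\le-1/L$ and $1/L\le h(x_0)-h^*\le L$. Problem (1) has an optimal solution $x^*$ with $\|x-x^*\|^2\le L(h(x)-h^*)$ for every feasible $x$.

Assumption 1 asks for smooth convex quantiles, and Assumption 2 is a weighted density bound. Both hold for jointly normal coefficients when the standard deviation of $Z_x$ is positive on $X$. The constant then depends only on $\alpha$ and the range of that standard deviation (see §A.2). Assumption 3 fixes the scales and requires quadratic growth. No smoothness is asked of $h$ or $X$. The rest of this section does not use the assumptions.

### 2.1. Anchored CCAs and Their Relation to Existing Approximations

**Definition 1.** Let the random vector $Y$ be a function of $\xi$. A set $K$ of losses is a *CCA anchored at $Y$* if

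- (a) $K$ is convex;
- (b) $\Pr\{Z>0\}\le\alpha$ for every $Z\in K$;
- (c) $Z'\in K$ whenever $Z\in K$ and $(Z',Y)$ has the same distribution as $(Z,Y)$.

The associated subproblem is to minimize $h(x)$ over $x\in X$ subject to $Z_x\in K$.

Property (c) holds for any constraint written in terms of expectations or quantiles of functions of $(Z,Y)$. A CCA anchored at $Y$ is also anchored at any vector that determines $Y$.

The CVaR and Bernstein approximations have a constant anchor. The *CVaR-like approximations* are the sets

$$C(A)=\{Z:\ \alpha\,\mathrm{CVaR}_{1-\alpha}(Z)\le E[Z1_A]\}, \tag{3}$$

where the event $A$ is determined by $Y$ and $\Pr(A)<\alpha$. They are conservative: if $\Pr\{Z>0\}>\alpha$, we can enlarge $A$ to probability $\alpha$ by adding part of $\{Z>0\}$, and then (2) shows that $Z\notin C(A)$.

The choice $A=\{Z_y>0\}$ gives the subproblem of Hong et al. (2014) at the point $y$. The choice $A=T_\beta(y)$ with $\beta<\alpha$ linearizes a difference of two CVaRs, as in Wozabal (2012). Other anchored CCAs include the constraint $E[Z+t]^+-E[Z1_{\{Z_y>0\}}]\le\alpha t$ of Hong et al. (2011), with $t>0$, and the scaled constraint $\mathrm{CVaR}_{1-\alpha}(\omega(Y)Z)\le0$ with bounded positive weights $\omega$.

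### 2.2. What an Anchored CCA Can Contain

Let $\mathrm{CVaR}_{1-u}(Z\mid Y)$ be the CVaR of the conditional distribution of $Z$ given $Y$.

**Theorem 1.** *Let the loss $Z$ be a function of $\xi$. Some CCA anchored at $Y$ contains $Z$ if and only if*
$$\int_0^1\Pr\{\mathrm{CVaR}_{1-u}(Z\mid Y)>0\}\,du\le\alpha. \tag{4}$$

When $Y$ is constant, (4) reads $\mathrm{CVaR}_{1-\alpha}(Z)\le0$, which is the classical optimality of CVaR. When $Y$ determines $Z$, it is the VaR constraint itself. In general, the left side is the expected value of the buffered failure probability (Rockafellar and Royset 2010) of the conditional distribution.

The proof adapts the averaging argument familiar from the theory of law-invariant risk measures. Risk measures with the invariance (c) are studied by Assa and Liu (2024) under the name of factor risk measures.

### 2.3. An Example: Normal Losses

Let $\Phi$ and $\phi$ be the standard normal distribution and density functions, and let $\kappa=\Phi^{-1}(1-\alpha)>0$.

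**Corollary 1.** *Let $\zeta$ and $\zeta'$ be standard normal functions of $\xi$, with $\zeta$ determined by $Y$ and $\zeta'$ independent of $Y$. Let $\sigma>0$ and $\sigma'\ge0$. If $m+\sigma\zeta+\sigma'\zeta'$ belongs to a CCA anchored at $Y$, then*
$$m+\kappa\sigma+\frac{\sigma'}{\sqrt{2\pi}}\le0. \tag{5}$$

The VaR constraint for this loss is $m+\kappa\sqrt{\sigma^2+\sigma'^2}\le0$, in which a small $\sigma'$ costs $O(\sigma'^2)$. In (5) it costs a fixed multiple of $\sigma'$. A solution whose VaR is within $\varepsilon$ of zero can therefore move only $O(\varepsilon)$ in a direction that the anchor does not explain.

## 3. Limits of a Sequential Remedy

### 3.1. Anchored Schemes

Some restriction on anchors is necessary, since the single loss $Z_{x^*}$ forms a CCA anchored at itself. We allow every point that can be assembled from earlier solutions and CVaR gradients.

**Definition 2.** An *anchored scheme* starts at the CVaR solution $x_0$. Given $x_0,\dots,x_k$, let $V_k$ be the smallest affine subspace of $\mathbb R^d$ that contains these points and contains $y+\nabla S_u(y)$ for all $y\in V_k$ and $u\in(0,1)$. The scheme selects finitely many points of $V_k$ and a CCA anchored at their losses. It takes as $x_{k+1}$ any optimal solution of the subproblem, or $x_k$ if there is none. The scheme is *CVaR-like* if all its CCAs have the form (3).

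The selections may use complete knowledge of $h$, $X$, and the distribution, and need not be computable. Algorithm CVaR-SCA of Hong et al. (2014) is a CVaR-like scheme.

### 3.2. A Hard Instance

Let $n=N+1$, and let $\xi_0,\dots,\xi_n$ be independent standard normal variables. The decision is $x=(t,r,w)\in\mathbb R\times\mathbb R\times\mathbb R^n$, and

$$Z_x=\xi_0+\sum_{i=1}^n w_i\xi_i-\kappa-r .$$

One may think of $r$ as a cash reserve and of $w$ as risky positions. For a slope $\gamma$ chosen below, put

$$r_0=\frac{\phi(\kappa)}\alpha-\kappa,\qquad b=\frac{r_0\gamma^2}{6n},$$

$$f(r,w)=r+\tfrac12|w|^2+\max\Big\{r,\ \max_{1\le i\le n}\Big(b-\frac{ib}{2n}-\gamma w_i\Big)\Big\},$$

where $|\cdot|$ is the Euclidean norm. The program is (1) with

$$h(x)=t,\qquad X=\{(t,r,w):\ |r|\le1,\ |w|\le1,\ f(r,w)\le t\le3\}. \tag{6}$$

**Theorem 2.** *Let $N\ge1$ and consider program (6).*

1. *If $\gamma=1/(6n)$, then for every anchored scheme, every feasible $x\in V_N$ satisfies $\operatorname{gap}(x)\ge(12(N+1))^{-3}$.*
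2. *If $\gamma=(12n)^{-1/2}$, then for every CVaR-like scheme, every feasible $x\in V_N$ satisfies $\operatorname{gap}(x)\ge(24(N+1))^{-2}$.*
3. *Both programs satisfy Assumptions 1–3 for all $L\ge L_0(\alpha)$, where $L_0(\alpha)$ does not depend on $N$.*

The bounds apply in particular to $x_0,\dots,x_N$, however ties are broken.

The instance leaves a scheme two options. With a reserve $r\ge b$ it could take a long step, but then the first entry of the maximum hides the benefit of every position. With $r<b$ the benefit is visible, but conservatism allows only a short step in a new direction. Either way, each subproblem opens at most one new position, whereas a good solution needs the last one.

## 4. Remedies of Optimal Order

The procedure runs in stages. A stage starts with a bound $h(x)-h^*\le\Delta$ on the incumbent $x$, where $\Delta\le L$, and halves it. Its parameters are

$$\delta=\frac{\Delta}{12L^2},\qquad \eta=\frac\delta L,\qquad \beta=\alpha-\eta,\qquad D=2\sqrt{L\Delta}.$$

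Here $\delta$ is the safety margin, and $D$ bounds the distance still to be covered.

### 4.1. Two Subproblems

Define the averaged quantile $R$ and, for $x\in X$, the event $M(x)$ and affine function $\ell_x$ by

$$R(v)=\frac{S_\alpha(v)-S_\beta(v)}\eta,\qquad M(x)=T_\alpha(x)\setminus T_\beta(x),\qquad \ell_x(v)=\frac{E[Z_v1_{M(x)}]}\eta .$$

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. For $v,y\in X^+$ and $u\in(0,1)$,*
$$0\le S_u(v)-E[Z_v1_{T_u(y)}]\le\tfrac L2\|v-y\|^2. \tag{7}$$
*On $X^+$ the function $R$ is convex and satisfies $q_\alpha\le R\le q_\alpha+\delta$. For $x\in X$ and $v\in X^+$,*
$$\ell_x(v)\le R(v)\le\ell_x(v)+\tfrac L2\|v-x\|^2. \tag{8}$$

Given the incumbent $x$ and an extrapolated point $y$, the first subproblem uses the CVaR-like set $C(T_\beta(y))$:

$$\underset{v\in X}{\text{minimize}}\ \ h(v)\qquad\text{subject to}\quad \alpha\,\mathrm{CVaR}_{1-\alpha}(Z_v)\le E[Z_v1_{T_\beta(y)}]. \tag{9}$$

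The second uses a tube of radius $\rho=\delta/(4L)$ around the segment $[x,y]$. Let

$$I=\big\{v\in[x,y]:\ \Pr\{Z_{v'}>-\delta/4\}\le\alpha-\rho\ \text{ for all }v'\in[x,v]\big\},$$

$$\mathcal W=\big\{W:\ EW^2\le\rho^2,\ \ E\big[W^2Z_v^{-2}1_{\{Z_v\le-\delta/4\}}\big]\le\rho\ \text{ for all }v\in I\big\}.$$

The *tube approximation* is the set of losses $Z=Z_v+W$, with $v\in I$ and $W\in\mathcal W$, that satisfy

$$\eta^{-1}E[Z1_{M(x)}]+\tfrac L2E(Z-Z_x)^2\le-\delta .$$

**Proposition 1.** *The tube approximation is a CCA anchored at $(Z_x,Z_y)$, whether or not Assumptions 1–3 hold. If Assumptions 1 and 2 hold, $x\in X$, $R(x)\le-\delta$, and $y\in X^+$, then its subproblem is*
$$\underset{v\in X}{\text{minimize}}\ \ h(v)\qquad\text{subject to}\quad \ell_x(v)+\tfrac L2\|v-x\|^2\le-\delta,\quad \operatorname{dist}(v,[x,y])\le\rho. \tag{10}$$

Under these conditions the subproblem adds only two conic quadratic constraints to $X$. The two approximations price a short step differently. The CVaR-like constraint charges a quadratic penalty of order $\|v-y\|^2/\delta$. The tube pays a margin of order $\delta$ once and then allows steps of that length at almost no further cost.

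### 4.2. Remedy Procedure

The procedure has two variants. In the table, $x^+$ is the solution of the subproblem and $v^+$ is a point of $[x,y]$ nearest to $x^+$.

| Variant | Subproblem | $\tau$ | $\rho$ | Direction $g$ |
|---|---|---|---|---|
| CVaR-like | (9) | $\delta/(16L^4D)$ | $\delta\sqrt\tau/L$ | $\nabla S_\beta(x^+)-\nabla S_\beta(y)$ |
| Tube | (10) | $\delta^{1/3}/(24L^4)$ | $\delta/(4L)$ | $x^+-v^+$ |

**Algorithm (Extrapolated Remedy)**

*Step 0.* Set $x=x_0$ and $\Delta=L$.

*Step 1.* Set $z=x$, and repeat (i)–(iv) up to $\lceil2/\tau+(\tau D/\rho)^2\rceil$ times.

- (i) Set $y=(1-\tau)x+\tau z$ and solve the subproblem to obtain $x^+$.
- (ii) If $h(x^+)\le h(x)-\tau\Delta/4$, replace $x$ by $x^+$ (a *serious step*).
- (iii) Otherwise take a *null step*: if $\|g\|=0$, go to Step 2; if not, replace $z$ by $z+(\rho/\tau)\,g/\|g\|$.
- (iv) If $\|z-x\|>2D$, go to Step 2.

*Step 2.* Halve $\Delta$, update the parameters, and return to Step 1.

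The terms serious and null step come from bundle methods, and the update of $z$ is a relaxation step in the sense of Agmon (1954). Until the bound is halved, a subproblem that fails to improve the objective yields a hyperplane separating $z$ from a nearly optimal point.

**Theorem 3.** *Suppose Assumptions 1–3 hold, and let $0<\varepsilon<1$. The algorithm has the following properties, where $C_L$ depends only on $L$.*

1. *It is an anchored scheme, and its first variant is a CVaR-like scheme. Every subproblem has an optimal solution, and that solution is feasible for problem (1).*
2. *The CVaR-like variant reaches $\operatorname{gap}(x)\le\varepsilon$ within $C_L\,\varepsilon^{-1/2}$ subproblems.*
3. *The tube variant reaches $\operatorname{gap}(x)\le\varepsilon$ within $C_L\,\varepsilon^{-1/3}$ subproblems.*

Theorems 2 and 3 together answer the question in the title.

**Corollary 2.** *Fix $\alpha\in(0,1/2)$ and $L\ge L_0(\alpha)$. Over programs of all dimensions satisfying Assumptions 1–3, the worst-case number of subproblems needed to reach $\operatorname{gap}(x)\le\varepsilon$ is $\Theta(\varepsilon^{-1/2})$ for the best CVaR-like scheme and $\Theta(\varepsilon^{-1/3})$ for the best anchored scheme, as $\varepsilon\to0$.*

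The tube uses only two reference losses at a time. Anchoring at the entire history cannot improve the order.

### 4.3. Practical Considerations

The results concern exact expectations and exactly solved subproblems. The quantities in (9) and (10) can be estimated by Monte Carlo, but we do not analyze the sampling error. The constants have not been optimized, and the hard instances grow in dimension with $N$. The lower bounds are therefore compatible with the small iteration counts reported by Hong et al. (2014).

The lower bounds measure the cost of using anchored CCAs. They do not say that program (6) is hard, since it is a second-order cone program. In particular, they do not cover methods that solve nonconservative subproblems and check feasibility afterward, such as ALSO-X (Jiang and Xie 2022). Nor do they cover methods whose feasibility rests on a known smoothness constant, such as that of Auslender et al. (2010). An anchored CCA guarantees feasibility with neither a check nor such a constant.

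## 5. Conclusion

Earlier losses let a convex approximation pass the limit set by CVaR, and condition (4) says exactly how far. For normal losses, the remaining conservatism is of first order in the unexplained risk. Under Assumptions 1–3 and uniformly in the dimension, this leads to a cost of $\Theta(\varepsilon^{-1/3})$ subproblems for the best anchored scheme, against $\Theta(\varepsilon^{-1/2})$ for the best CVaR-like scheme. The sample sizes that preserve these orders, and the corresponding counts for nonconvex quantiles, remain open.

## Appendix. Proofs

### A.1. Proofs for Section 2

**Proof of Theorem 1.** Write $C_u(Z)=\mathrm{CVaR}_{1-u}(Z\mid Y)$.

Suppose (4) holds. Let $K$ consist of the losses $Z'$ with $C_u(Z')\le C_u(Z)$ almost surely for every $u$. Then $K$ contains $Z$ and satisfies (c), and it is convex because CVaR is convex. If $\Pr\{Z'>0\mid Y\}>u$, the conditional $(1-u)$-quantile of $Z'$ is positive, so $C_u(Z')>0$. Hence, for $Z'\in K$,

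$$\Pr\{Z'>0\}=\int_0^1\Pr\big\{\Pr\{Z'>0\mid Y\}>u\big\}\,du\le\int_0^1\Pr\{C_u(Z)>0\}\,du\le\alpha .$$

Conversely, let $Z$ belong to a CCA $K$ anchored at $Y$. Let $\pi(Y)$ be the length of $\{u\in(0,1):C_u(Z)>0\}$. The left side of (4) equals $E\pi(Y)$. Since $C_u(Z)$ is nonincreasing in $u$, it is positive for $0<u<\pi(Y)$.

Using $U_0$ to break ties in the conditional quantile transform, we obtain a uniform variable $U$, independent of $Y$, such that $Z$ is almost surely its own conditional $(1-U)$-quantile. Fix $\theta\in(0,1)$ and let $B=\{U<\theta\pi(Y)\}$. Then $\Pr(B)=\theta E\pi(Y)$, and by (2),

$$E[Z\mid Y,1_B]=C_{\theta\pi(Y)}(Z)>0\quad\text{on }B .$$

Use $U_1,U_2,\dots$ to generate variables $Z^1,Z^2,\dots$ that, given $(Y,1_B)$, are independent and have the conditional distribution of $Z$. Each $(Z^j,Y)$ is distributed as $(Z,Y)$, so $Z^j\in K$. By convexity, the averages $\bar Z^j=(Z^1+\dots+Z^j)/j$ lie in $K$.

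By the strong law of large numbers, applied conditionally, $\bar Z^j\to E[Z\mid Y,1_B]$ almost surely. Fatou's lemma gives

$$\theta E\pi(Y)=\Pr(B)\le\liminf_j\Pr\{\bar Z^j>0\}\le\alpha .$$

Letting $\theta\to1$ proves (4). ∎

**Proof of Corollary 1.** The conditional CVaR is $m+\sigma\zeta+\sigma'\mathrm{CVaR}_{1-u}(\zeta')$. The last CVaR is nonnegative for all $u$, and it is at least $\sqrt{2/\pi}$ for $u\le1/2$. Put $s=\sigma'/(\sigma\sqrt{2\pi})$ and $a=m/\sigma+s$. Then (4) gives

$$\tfrac12\big[\Phi(a-s)+\Phi(a+s)\big]\le\alpha .$$

The left side is at least $1/2$ when $a\ge0$, so $a<0$. For fixed $a<0$ it is nondecreasing in $s\ge0$, because $\phi(a+s)\ge\phi(a-s)$. Thus $\Phi(a)\le\alpha$, which is (5). ∎

### A.2. Proof of Theorem 2

*The initial gap.* The number $r_0$ is the mean of the density proportional to $e^{-\kappa s-s^2/2}$ on $s>0$. Likelihood ratio comparisons with the exponential and half-normal densities give $0<r_0\le\min\{1/\kappa,1\}$. Also $f<3$ whenever $|r|\le1$ and $|w|\le1$, so every such pair defines a point $(f(r,w),r,w)$ of $X$.

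The VaR constraint is
$$r\ge\underline r(w):=\kappa\big(\sqrt{1+|w|^2}-1\big)\ge0.$$
The CVaR constraint is $r\ge(\kappa+r_0)\sqrt{1+|w|^2}-\kappa$. Since $f(r,w)\ge2r+|w|^2/2$ and $b\le r_0$, the CVaR solution is $x_0=(2r_0,r_0,0)$.

Now take $w_i=b/\gamma$ for all $i$, so that $|w|^2=br_0/6$, and take $r=\kappa|w|^2/2\ge\underline r(w)$. This pair is feasible, and

$$f(r,w)=(\kappa+\tfrac12)\,br_0/6\le b/4 .$$

Hence $0\le h^*\le b/4$. On the other hand, a feasible point with $w_n=0$ has $t\ge b/2$, and therefore

$$\operatorname{gap}(x)\ge\frac{b/4}{2r_0}=\frac{\gamma^2}{48n}.$$

For the two choices of $\gamma$, this equals $(12n)^{-3}$ and $(24n)^{-2}$. To prove parts 1 and 2, it suffices to show that

$$V_k\subset H_k:=\{x:\ w_i=0\text{ for all }i>k\},\qquad k=0,\dots,N .$$

*Setting up the induction.* In this instance $\|x\|^2=r^2+|w|^2$. For $y\in H_k$ and $i>k$, the $w_i$-component of $\nabla S_u(y)$ is $E[\xi_i1_{T_u(y)}]=0$. So $V_k\subset H_k$ as soon as $x_0,\dots,x_k\in H_k$.

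This holds for $k=0$. Suppose it holds for some $k<N$. The next CCA, $K$, is then anchored at $Y=(\xi_0,\dots,\xi_k)$. We may assume that its subproblem has an optimal solution $x_{k+1}=(t,r,w)$, and then $t=f(r,w)$. Let $\sigma'=|(w_{k+1},\dots,w_n)|$. We claim that

$$r\ge b\qquad\text{or}\qquad\gamma\sigma'\le\frac b{2n}. \tag{11}$$

*Proof of (11) in part 1.* Apply Corollary 1 with $m=-\kappa-r$ and $\sigma^2=1+w_1^2+\dots+w_k^2\ge1$. It gives $\sigma'\le\sqrt{2\pi}\,r\le3r$. If $r<b$, then $\gamma\sigma'\le3b/(6n)$.

*Proof of (11) in part 2.* Let $K=C(A)$, and put $\beta=\Pr(A)$ and $\Lambda=\phi(\kappa)/(\alpha-\beta)$. By (2), membership in $C(A)$ implies $\int_\beta^\alpha q_u(x_{k+1})\,du\le0$. For $u\le\alpha$,

$$q_u(x_{k+1})\ge\Phi^{-1}(1-u)-\kappa-r\ge\frac{\alpha-u}{\phi(\kappa)}-r .$$

Integrating gives $r\ge1/(2\Lambda)$. So if $r<b$, then $\Lambda>1/(2b)$.

Because $A$ is determined by $Y$, the constraint (3) has the form
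$$r\ge\Lambda\sqrt{1+|w|^2}-a(w_1,\dots,w_k)$$
for an affine function $a$. Let $w''$ be $w$ with its coordinates beyond $k$ set to zero, and let

$$r''=r-\Lambda\Big(\sqrt{1+|w|^2}-\sqrt{1+|w''|^2}\Big)\le r-\frac{\Lambda\sigma'^2}3 .$$

The inequality uses $|w|\le1$. The pair $(r'',w'')$ satisfies the constraint, so $0\le r''\le1$ and the pair is feasible for the subproblem. Moreover,

$$f(r'',w'')\le f(r,w)-\Lambda\sigma'^2/3+\gamma\sigma' .$$

Optimality of $x_{k+1}$ forces $\sigma'\le3\gamma/\Lambda$. If $r<b$, it follows that $\gamma\sigma'\le6\gamma^2b=b/(2n)$.

*Completing the induction.* Let $w'$ be $w$ with its coordinates beyond $k+1$ set to zero. Reversing the signs of those coordinates does not change the joint distribution of the loss with $Y$. By (c) and convexity, the loss at $(r,w')$ lies in $K$.

For $i\ge k+2$, the $i$th affine term of $f$ at $w'$ is at most $b-(k+2)b/(2n)$. By (11), this is at most $r$ or at most the $(k+1)$st affine term. The other terms of the maximum are unchanged. Hence

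$$f(r,w')\le f(r,w)-\tfrac12|w-w'|^2 ,$$

and optimality gives $w=w'$. Thus $x_{k+1}\in H_{k+1}$, which proves parts 1 and 2.

*Part 3.* For any loss with jointly normal coefficients,
$$q_u(x)=EZ_x+\Phi^{-1}(1-u)\,\sigma(x),$$
where $\sigma(x)$ is the standard deviation. Both $EZ_x$ and $\sigma(x)$ are $1$-Lipschitz. The function $\sigma$ is convex, and its second derivative in a unit direction is at most $1/\sigma(x)$. Since $u\in[\alpha/2,\alpha]$, Assumption 1 holds once $L$ is large enough in terms of $\alpha$ and the range of $\sigma$ on $X$.

Next, let $\zeta$ be the standardized $Z_v$. Write $Z_x-Z_y=a_0+a_1\zeta+a_2\zeta'$, with $\zeta'$ standard normal and independent of $\zeta$. Then
$$E[(Z_x-Z_y)^2\mid\zeta]\le(1+\zeta^2)\|x-y\|^2.$$
As $(1+s^2)\phi(s)\le1$, Assumption 2 holds when $L\ge1/\sigma(v)$ on $X^+$. In program (6), $1\le\sigma\le\sqrt5$ on $X^+$.

For Assumption 3, we have $q_\alpha(x_0)=-r_0$ and $r_0\le h(x_0)-h^*\le2r_0$. The function $f(\underline r(w),w)-|w|^2/2$ is convex. Let $w^*$ minimize $f(\underline r(w),w)$ over the convex set $\{|w|\le1,\ \underline r(w)\le1\}$, so that $x^*=(h^*,\underline r(w^*),w^*)$. Every feasible point satisfies

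$$t-h^*\ge(r-\underline r(w))+\tfrac12|w-w^*|^2 .$$

Since $\underline r$ is $\kappa$-Lipschitz and $0\le r-\underline r(w)\le1$,

$$\|x-x^*\|^2\le2(r-\underline r(w))+(2\kappa^2+1)|w-w^*|^2\le(4\kappa^2+2)(t-h^*).$$

None of these constants depends on $N$. ∎

### A.3. Proofs for Section 4

**Proof of Lemma 1.** Since $Z_y$ has no atoms, $T_u(y)$ has probability $u$. The first inequality in (7) follows from (2).

For the second, put $q=q_u(y)$ and $W=Z_v-Z_y$. Let $\psi_j$ be the function with $\psi_j(0)=0$ and $\psi_j'(s)=\min\{1,j[s]^+\}$. Taylor's formula and Assumption 2, applied along $[y,v]$, give

$$E\big[\psi_j(Z_v-q)-\psi_j(Z_y-q)-\psi_j'(Z_y-q)W\big]=\int_0^1(1-s)\,jE\big[W^21_{\{0<Z_y+sW-q<1/j\}}\big]\,ds\le\tfrac L2\|v-y\|^2 .$$

Letting $j\to\infty$, dominated convergence yields

$$uq+E[Z_v-q]^+\le E[Z_v1_{T_u(y)}]+\tfrac L2\|v-y\|^2 .$$

By (2), the left side is at least $S_u(v)$. This proves (7).

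The function $R$ is the average of $q_u$ over $u\in[\beta,\alpha]$. By Assumption 1, both $R$ and $\frac L2\|\cdot\|^2-R$ are convex, and $q_\alpha\le R\le q_\alpha+L\eta$. By (7), $\ell_x$ is the first-order expansion of $R$ at $x$. The two convexity statements now give (8). ∎

**Proof of Proposition 1.** The sets $I$ and $\mathcal W$ are convex, so the tube approximation is convex. Membership depends only on the joint distribution of $Z$ with $(Z_x,Z_y)$. For $v\in I$ and $W\in\mathcal W$, Markov's inequality gives

$$\Pr\{Z_v+W>0\}\le\Pr\{Z_v>-\delta/4\}+E\big[W^2Z_v^{-2}1_{\{Z_v\le-\delta/4\}}\big]\le\alpha .$$

This proves the first statement.

A decision whose loss lies in the tube approximation clearly satisfies the constraints of (10). Conversely, let $\tilde x\in X$ satisfy them, and choose $v\in[x,y]$ with $\|\tilde x-v\|\le\rho$. By Lemma 1, $q_\alpha(\tilde x)\le-\delta$, so $q_\alpha(v)\le-\delta+L\rho=-3\delta/4$. By convexity the same bound holds on $[x,v]$. Assumption 1 then gives $q_{\alpha-\rho}\le-\delta/2$ on $[x,v]$, so $v\in I$.

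Let $W=Z_{\tilde x}-Z_v$ and $v'\in I$. By Assumption 2, the measure $J\mapsto E[W^21_{\{Z_{v'}\in J\}}]$ has density at most $L\rho^2$. Hence

$$E\big[W^2Z_{v'}^{-2}1_{\{Z_{v'}\le-\delta/4\}}\big]\le L\rho^2\int_{\delta/4}^\infty s^{-2}\,ds=\rho ,$$

and $W\in\mathcal W$. ∎

To prove Theorem 3, we maintain the following invariant:

$$x\in X,\qquad h(x)-h^*\le\Delta,\qquad R(x)\le\begin{cases}0&\text{in the CVaR-like variant,}\\-\delta&\text{in the tube variant.}\end{cases} \tag{12}$$

Note that $\delta\le1/(12L)$, $D\le2L$, and $D^2=48L^3\delta$. In both variants, $\tau\le1$ and $2\tau D+\rho\le1/L$.

For the analysis, let
$$x^\circ=x^*+\frac{\Delta}{4L}(x_0-x^*).$$
Convexity and Assumption 3 give $q_\alpha(x^\circ)\le-3\delta$. Together with Lemma 1 and quadratic growth, they give

$$h(x^\circ)-h^*\le\Delta/4,\qquad R(x^\circ)\le-2\delta,\qquad\|x-x^\circ\|\le D \tag{13}$$

for every $x$ satisfying (12).

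**Lemma 2.** *Suppose Assumptions 1–3 and (12) hold, and $\|z-x\|\le2D$. Let $y=(1-\tau)x+\tau z$ and $\hat x=(1-\tau)x+\tau x^\circ$. Then the subproblem has an optimal solution, and any such solution $x^+$ satisfies the bound on $R$ in (12). If $h(x^+)>h(\hat x)$, then*
$$\|g\|>0\qquad\text{and}\qquad\langle g,\hat x-y\rangle\ge\rho\|g\|. \tag{14}$$

*Proof.* Since $\|y-x\|\le2\tau D$, the ball of radius $\rho$ around $y$ lies in $X^+$.

*CVaR-like variant.* The constraint of (9) is $\Psi(v)\le0$, where $\Psi(v)=S_\alpha(v)-E[Z_v1_{T_\beta(y)}]$. By (7),

$$\eta R(v)\le\Psi(v)\le\eta R(v)+\tfrac L2\|v-y\|^2 .$$

So every feasible point of (9) has $R\le0$.

To find one, take $v=x+(\tau D/L)(x_0-x)$. We have $R(x_0)\le-1/(2L)$ and, by Assumption 3, $\|x_0-x\|\le2L$. Thus $\|v-y\|\le4\tau D$ and

$$\Psi(v)\le-\frac{\delta\tau D}{2L^3}+8L\tau^2D^2=0 .$$

By compactness, an optimal solution exists.

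Suppose $h(x^+)>h(\hat x)$. Every point of $(x^+,\hat x]$ lies in $X$ and has a smaller objective value than $x^+$, so $\Psi>0$ there. Hence $\Psi(x^+)=0$, and the first-order expansion of $\Psi$ at $x^+$ is nonnegative at $\hat x$. By (7), that expansion is $\eta\,\ell_{x^+}+\lambda$, where

$$\lambda(v)=E\big[Z_v\,(1_{T_\beta(x^+)}-1_{T_\beta(y)})\big]$$

is affine with gradient $g$. Using (8), (12), and (13),

$$\lambda(\hat x)\ge-\eta R(\hat x)\ge2\eta\tau\delta=2L\rho^2 .$$

For $\|v-y\|\le\rho$, on the other hand, (7) gives

$$\lambda(v)\le S_\beta(v)-E[Z_v1_{T_\beta(y)}]\le L\rho^2/2 .$$

So $\lambda$ is not constant, and $\lambda(\hat x)\ge\lambda(y+\rho g/\|g\|)$. This is (14).

*Tube variant.* The point $x$ is feasible for (10), so an optimal solution exists. It satisfies $R(x^+)\le-\delta$ by (8). By (8), (12), and (13),

$$\ell_x(\hat x)+\tfrac L2\|\hat x-x\|^2\le-\delta-\tau\delta+24L^4\tau^2\delta\le-\delta .$$

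The whole segment $[x^+,\hat x]$ therefore lies in $X$ and satisfies the first constraint of (10).

If $h(x^+)>h(\hat x)$, every point of $(x^+,\hat x]$ must violate the second constraint. Thus

$$\|g+s(\hat x-x^+)\|>\rho\ge\|g\|\qquad\text{for }0<s\le1 .$$

Letting $s\to0$ shows that $\|g\|=\rho$ and $\langle g,\hat x-x^+\rangle\ge0$. Since $v^+$ is a nearest point of $[x,y]$, we also have $\langle g,v^+-y\rangle\ge0$. Adding these relations gives $\langle g,\hat x-y\rangle\ge\|g\|^2=\rho\|g\|$. ∎

**Proof of Theorem 3.** The invariant (12) holds initially, because $R(x_0)\le-1/L+\delta\le-\delta$. Within a stage, test (iv) ensures that Lemma 2 applies to every subproblem, so the invariant is preserved.

We claim that each stage ends with $h(x)-h^*\le\Delta/2$. Suppose not. Since $h(x)$ never increases, $h(x)-h^*>\Delta/2$ throughout the stage, and there are fewer than $2/\tau$ serious steps. By (13),

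$$h(\hat x)\le h(x)-\tau\big(h(x)-h(x^\circ)\big)<h(x)-\tau\Delta/4 .$$

Every null step therefore has $h(x^+)>h(\hat x)$, and (14) holds. Because $\hat x-y=\tau(x^\circ-z)$, the updated point $z^+$ satisfies

$$\|x^\circ-z^+\|^2=\|x^\circ-z\|^2-\frac{2\rho}\tau\,\frac{\langle g,x^\circ-z\rangle}{\|g\|}+\frac{\rho^2}{\tau^2}\le\|x^\circ-z\|^2-\frac{\rho^2}{\tau^2}.$$

Initially $\|x^\circ-z\|\le D$, so there are at most $(\tau D/\rho)^2$ null steps. Moreover, $\|g\|>0$ at each of them and $\|z-x\|\le2D$ throughout, so the stage does not stop early. It therefore performs $\lceil2/\tau+(\tau D/\rho)^2\rceil$ steps, which exceeds the two counts combined. This contradiction proves the claim.

Halving $\Delta$ halves $\delta$ and $\eta$. It cannot increase $R$, because $q_u$ is nonincreasing in $u$. Thus (12) holds at the start of the next stage.

The points $x$, $y$, and $z$ always lie in the current subspace $V_k$, since $g$ is a difference of two of its points or of two gradients taken at its points. Together with Proposition 1 and Lemma 2, this proves part 1.

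Finally, up to factors depending only on $L$, we have $\delta\asymp\Delta$ and $D\asymp\Delta^{1/2}$. In the CVaR-like variant, $\tau\asymp\Delta^{1/2}$ and $\rho\asymp\Delta^{5/4}$, so a stage solves $O(\Delta^{-1/2})$ subproblems. In the tube variant, $\tau\asymp\Delta^{1/3}$ and $\rho\asymp\Delta$, so it solves $O(\Delta^{-1/3})$. By Assumption 3, $\operatorname{gap}(x)\le\varepsilon$ once $\Delta\le\varepsilon/L$. Summing the geometric series over the preceding stages proves parts 2 and 3. ∎
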